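\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\begin{document}
\title{Efficient School Redistricting with Bounded Justified Envy
Among Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Efficient School Redistricting with Bounded Justified Envy}
\institute{}
\maketitle

\begin{abstract}
We study school redistricting among $g$ disjoint groups of students, each student having access to only some of the schools.
For two groups and common school values, Shibatani and Yamaguchi (2026) eliminated envy by changing each capacity by at most one.
Their notion of envy-freeness cannot be guaranteed for three groups.
We compare groups per capita, and call envy \emph{justified} if the envious group can be helped without harming any third group.
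We show that, for any $g$, any group sizes, and any individual values in $[0,1]$, every feasible instance can be enlarged by \emph{one seat in each of at most $g-1$ schools} so that it has a Pareto-optimal allocation in which no justified envy exceeds $10$.
Pareto optimality is exact and refers to the enlarged capacities.
If several of the $g-1$ seats may go to one school, the bound $10$ becomes $1$.
The number of seats is optimal within a factor of two.
The same method gives an EF1 and Pareto-optimal allocation for $g$ agents with assignment valuations after adding at most $g-1$ copies of goods.
These results are existential.
For common values, we also give a polynomial-time algorithm with envy bound $10$ that adds at most one seat per school, possibly in more than $g-1$ schools.
\end{abstract}

\section{Introduction}

\subsection{Background}

A school district must give every student a seat within reach of home.
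The way it does so decides which demographic groups attend the better schools.
Procaccia, Robinson, and Tucker-Foltz \cite{PRT} modeled this as a fair division problem in which the agents are $g$ groups and the goods are seats.
They obtained almost proportional allocations with $O(g\log g)$ extra seats.
They also showed that, for $n$ students in three or more groups, $o(n)$ extra seats cannot guarantee their version of approximate envy-freeness.

Shibatani and Yamaguchi \cite{SY} proposed to bound the capacity violation school by school.
They proved that a deviation of one seat per school suffices to eliminate envy between two groups, and observed that this fails for three.
They closed by pointing out three restrictions of their model.
All students value the schools identically.
Envy is too hard to establish, so that a larger group can never envy a smaller one.
Finally, the capacities must be the enrollments of an initial allocation.

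The question left by these two papers is whether one seat per school can still control envy when there are many groups and the students have preferences of their own.
Individual preferences add a second requirement.
With common values and full schools, every allocation is Pareto optimal.
With individual values, a fair plan may be unanimously worse than another one, and such a plan is hard to defend.

\subsection{Our contribution}

We answer the question affirmatively, with a constant additive slack and one condition on what counts as a complaint.
Envy of a group $i$ toward a group $h$ is \emph{justified} if $i$ can be made better off at the expense of $h$ alone (Definition~\ref{def:jef}).
Some condition of this kind is necessary (Proposition~\ref{prop:limits}).
It excuses no envy when every student can reach every school.

Our main result (Theorem~\ref{thm:main}) holds for any number of disjoint groups of any sizes, any individual values in $[0,1]$, and any capacities under which all students can be seated.
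One can add a single seat to each of at most $g-1$ schools so that the enlarged district has a Pareto-optimal allocation with no justified envy above $10$.
The slack does not depend on the numbers of groups, students, or schools.
The theorem removes the three restrictions above, and it controls both the per-school violation of \cite{SY} and the total violation of \cite{PRT}.

If a school may receive several of the $g-1$ seats, the slack drops to $1$ (Theorem~\ref{thm:stack}).
The same argument shows that $g-1$ extra copies of goods make \emph{envy-freeness up to one good (EF1)} compatible with Pareto optimality for $g$ agents with assignment valuations (Theorem~\ref{thm:oxs}).
These three results are non-constructive.
For common values we give a polynomial-time algorithm, which keeps the per-school bound but not the total bound (Theorem~\ref{thm:poly}).

The main difficulty is that the allocation has to be efficient for the \emph{enlarged} capacities.
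If rounding a fractional allocation leaves a seat empty at a popular school, filling that seat may start a long chain of moves and destroy fairness.
We avoid this in two steps.
First, we find a market equilibrium in which every school either is filled by unsplit students or holds exactly half a student too many.
Second, we round it so that no school falls below its capacity or exceeds it by more than one.

\subsection{Related work}

Several papers round a fractional school assignment while protecting the utility of each group.
Santhini, Munagala, Nasre, and Sankar \cite{SMNS} lose no utility with $O(g^2)$ extra seats.
Balasubramanian, Kalyanasundaram, and Velauthapillai \cite{BKV26} round bipartite $b$-matchings with logarithmic loss per color, and report recent results whose loss is linear in the number of budget constraints.
Cembrano, Moraga, and Verdugo \cite{CMV} obtain constant deviations for every school and every group.
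They also treat a per-capita notion of envy, which does not take accessibility into account.
These results do not assert efficiency for the enlarged capacities.
Moreover, the range of enrollments that the rounding of \cite{CMV} permits for a school contains at least three integers, whereas we need two.

For divisible goods, equal incomes give envy-free and efficient allocations \cite{Varian,HZ}.
The closest precedent for our fairness notion is due to Echenique, Miralles, and Zhang \cite{EMZ}.
They work with divisible goods and call envy justified if the envied agent could accept a swap.
As they do, we search over welfare weights by a fixed-point argument.
We take from Igarashi and Meunier \cite{IM} the idea of perturbing values so that there are few ties for all weights at once, and from Barman, Krishnamurthy, and Vaish \cite{BKV18} the idea of certifying EF1 by prices.
Our rounding belongs to the iterative method \cite{BF,LRS}.
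Nguyen and Vohra \cite{NV} combined a fixed point, iterative rounding, and small capacity changes to obtain stable matchings with couples.
To our knowledge, the clearing condition in Lemma~\ref{lem:market} and the linking step in Lemma~\ref{lem:round} are new.

Benabbou, Chakraborty, Elkind, and Zick \cite{BCEZ} studied fairness between groups whose members are matched to goods, which gives rise to assignment valuations.
EF1 and Pareto optimality are compatible when the weights are binary \cite{BCIZ}, but not for general submodular valuations \cite{MS,CN}.
Copying goods has been used before to guarantee maximin shares \cite{Akrami}.

\section{Model and Results}

An instance consists of the following:
\begin{itemize}
\item a set $N$ of $n$ \emph{students}, partitioned into $g\ge2$ nonempty \emph{groups} $N_1,\dots,N_g$ of sizes $n_1,\dots,n_g$;
\item a set $M$ of \emph{schools} with nonnegative integer \emph{capacities} $c_k$, where we write $c(S)=\sum_{k\in S}c_k$;
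\item for each student $j$, a set $\Gamma(j)\subseteq M$ of \emph{accessible} schools and a \emph{value} $v_{jk}\in[0,1]$ for each $k\in\Gamma(j)$.
\end{itemize}
The values are \emph{common} if $v_{jk}$ depends only on $k$, as in \cite{PRT,SY}.

A \emph{fractional allocation} $x$ gives each student $j$ a probability distribution $(x_{jk})_{k\in\Gamma(j)}$.
The \emph{load} of school $k$ is $x(k)=\sum_j x_{jk}$, and the \emph{utility} of group $i$ is
\[u(i,x)=\sum_{j\in N_i}\sum_{k\in\Gamma(j)}v_{jk}x_{jk}.\]
Student $j$ is \emph{wholly assigned} to $k$ if $x_{jk}=1$, and is \emph{split} if there is no such $k$.
An \emph{allocation} $A$ is a fractional allocation without split students.
We write $A^{-1}(k)$ for its set of students at $k$, and $A_i^{-1}(k)=A^{-1}(k)\cap N_i$.
It is a \emph{rounding} of $x$ if it assigns $j$ to $k$ only when $x_{jk}>0$.

We say that $x$ is \emph{feasible for} a capacity vector $c'$ if $x(k)\le c'_k$ for all $k$.
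Throughout, we assume that some allocation is feasible for $c$.
An allocation is \emph{efficient for} $c'$ if it is feasible for $c'$ and no fractional allocation feasible for $c'$ gives every group at least as much utility and some group more.
This implies Pareto optimality both for the groups and for the individual students.

\begin{definition}\label{def:jef}
Let $A$ be an allocation feasible for $c'$, let $t\ge0$, and let $i\ne h$ be groups.
Group $i$ \emph{envies $h$ by more than $t$} if some fractional allocation $z$ of the students in $N_i$ alone satisfies
\begin{align}
z(k)&\le \frac{n_i}{n_h}\,|A_h^{-1}(k)|\quad(\forall k\in M),\label{eq:seats}\\
u(i,z)&>u(i,A)+t.\label{eq:more}
\end{align}
Group $i$ \emph{can gain at the expense of $h$} if some fractional allocation $y$ of all the students is feasible for $c'$ and satisfies
\begin{align}
u(i,y)>u(i,A),\qquad u(r,y)\ge u(r,A)\quad(\forall r\notin\{i,h\}).\label{eq:gain}
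\end{align}
The allocation $A$ is \emph{free of justified envy above $t$ ($t$-JEF) for $c'$} if no pair $(i,h)$ has both properties.
\end{definition}

The conditions have the following meaning.
\begin{itemize}
\item In \eqref{eq:seats}, group $i$ is seated in the seats of $h$, scaled to its own size.
Both sides sum to $n_i$, so equality holds at every school.
For groups of equal size this is the seat condition of \cite{PRT,SY}.
The scaling, as in \cite{CMV}, lets a larger group envy a smaller one.
\item In \eqref{eq:more}, the slack $t$ applies to the total utility of the group.
It amounts to $t/n_i$ per student.
\item In \eqref{eq:gain}, the utility of $h$ is ignored and the gain of $i$ may be arbitrarily small.
The witness $y$ need not be related to $z$.
For two groups, the condition only says that $i$ is not already at its best feasible utility.
\end{itemize}

Envy is always justified when the two groups can swap seats.
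Indeed, suppose that $z$ satisfies \eqref{eq:seats} and \eqref{eq:more}, and that $h$ has a fractional allocation $z'$ with loads $(n_h/n_i)|A_i^{-1}(k)|$.
Move $N_i$ a small fraction $\varepsilon$ of the way from $A$ to $z$, and $N_h$ a fraction $\varepsilon n_i/n_h$ of the way to $z'$.
This preserves all loads and gives \eqref{eq:gain}.
In particular, if all schools are accessible to all students, then $t$-JEF means that no group envies another by more than $t$.

Our results do not contain the theorem of \cite{SY}.
That theorem has no slack, bounds enrollments from below as well as above, and lets a smaller group select the best seats of a larger one.

Our main theorem is the following.

\begin{theorem}\label{thm:main}
For every instance, there are capacities $c'$ with
\[c'_k\in\{c_k,\,c_k+1\}\quad(\forall k\in M),\qquad c'(M)\le c(M)+g-1,\]
and an allocation that is efficient and $10$-JEF for $c'$.
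\end{theorem}

Without the per-school bound, the slack is the value of a single seat.

\begin{theorem}\label{thm:stack}
For every instance, there are integer capacities $c'\ge c$ with $c'(M)\le c(M)+g-1$ and an allocation that is efficient and $1$-JEF for $c'$.
\end{theorem}

The next result concerns ordinary fair division of goods.
An agent $i$ has an \emph{assignment valuation} if there are a set $N_i$ and nonnegative weights $v_{jk}$ such that the value $V_i(Z)$ of a bundle $Z$ is the maximum weight of a matching between $N_i$ and $Z$.
A copy of a good has the same weights as the original.
A partition $(Z_1,\dots,Z_g)$ of the goods is EF1 if, whenever $V_i(Z_h)>V_i(Z_i)$, removing some one good from $Z_h$ brings its value for $i$ down to at most $V_i(Z_i)$.

\begin{theorem}\label{thm:oxs}
For any $g$ agents with assignment valuations, one can add at most $g-1$ copies of goods in total so that the enlarged set of goods has an EF1 and Pareto-optimal partition.
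\end{theorem}

Our algorithmic result compares average utilities, and so dispenses with the seat condition \eqref{eq:seats}.

\begin{theorem}\label{thm:poly}
Given an instance with rational values, one can compute in polynomial time capacities $c'$ with $c'_k\in\{c_k,c_k+1\}$ for all $k$, and an allocation $A$ efficient for $c'$, such that
\begin{align}\label{eq:avg}
\frac{u(h,A)}{n_h}\le\frac{u(i,A)+10}{n_i}
\end{align}
whenever $i$ can gain at the expense of $h$.
If the values are common, then $A$ is $10$-JEF for $c'$.
\end{theorem}

None of the relaxations in Theorem~\ref{thm:main} can be removed.

\begin{proposition}\label{prop:limits}
The following hold even with common values and groups of equal size.
\begin{enumerate}
\item[(a)] For all $g$ and $t$, some instance needs at least $\lfloor g/2\rfloor$ extra seats to have a $t$-JEF allocation.
\item[(b)] For $g=3$ and every positive multiple $n$ of $3$, there is an instance in which, after adding any $s$ seats, every feasible allocation has envy at least $(n/3-s)/2$ if condition \eqref{eq:gain} is disregarded.
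\item[(c)] With at most one extra seat per school, $t$-JEF cannot be guaranteed for any $t<1$.
\end{enumerate}
\end{proposition}

\section{Proofs}

Section~\ref{sec:market} constructs the equilibrium behind Theorems~\ref{thm:main}--\ref{thm:oxs}.
We round it first without the per-school bound (Section~\ref{sec:easy}) and then with it (Section~\ref{sec:main}).
Section~\ref{sec:rest} proves Theorem~\ref{thm:poly} and Proposition~\ref{prop:limits}.

\subsection{Common step: A market with $g-1$ students too many}\label{sec:market}

We add $2(g-1)$ \emph{dummy schools} of capacity $0$, which no original student can access.
We also add $c(M)-n+g-1$ \emph{dummy students}.
They belong to no group, can access every school including the dummy ones, and have value $0$ everywhere.
Let $M^+$ and $N^+$ be the resulting sets, so that
\begin{align}\label{eq:total}
|N^+|=c(M)+g-1.
\end{align}
Let $X$ be the polytope of fractional allocations of $N^+$, with no capacity constraints.

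If $S$ is a proper subset of $M^+$, then the students with $\Gamma(j)\subseteq S$ are original students, and a feasible allocation seats all of them in $S$.
Hence
\begin{align}\label{eq:hall1}
|\{j\in N^+\mid\Gamma(j)\subseteq S\}|\le c(S)\qquad(S\subsetneq M^+).
\end{align}
Applying this to the complement and using \eqref{eq:total}, we get
\begin{align}\label{eq:hall2}
|\{j\in N^+\mid\Gamma(j)\cap S\ne\emptyset\}|\ge c(S)+g-1\qquad(\emptyset\ne S\subseteq M^+).
\end{align}

Next we fix a large number $R$.
There are finitely many tuples $(c',A,i,h)$ in which $c'\ge c$ is an integer vector on $M$ with $c'(M)\le c(M)+g-1$, the allocation $A$ is feasible for $c'$, and $i$ can gain at the expense of $h$.
For each tuple, fix one witness $y$ of \eqref{eq:gain}.
Let $\mu\in(0,1]$ be a lower bound on all the gains $u(i,y)-u(i,A)$, and fix $R>n/\mu$.

Given positive group \emph{weights} $w$, put $a_{jk}=w_iv_{jk}$ for $j\in N_i$, and $a_{jk}=0$ for a dummy student $j$.
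Given school \emph{prices} $p$, the \emph{spending} of group $i$ is $s_i(x)=\sum_{j\in N_i}\sum_k p_kx_{jk}$.
The next lemma equalizes arbitrary continuous \emph{levels} of the groups, except where their weights are far apart.

\begin{lemma}\label{lem:market}
Let $\sigma\ge1/2$, and let $\lambda_1,\dots,\lambda_g$ be continuous real functions of $(w,p,x)$.
There are $w\in(0,1)^g$, $p\in\mathbb R^{M^+}$, and $x\in X$ with the following properties.
\begin{enumerate}
\item[(E1)] If $x_{jk}>0$, then $k$ maximizes $a_{jk}-p_k$ over $\Gamma(j)$.
\item[(E2)] Every school $k$ has $x(k)\le c_k+\sigma$. If the inequality is strict, then at least $c_k$ students are wholly assigned to $k$.
\item[(E3)] If $\lambda_h>\lambda_i$ at $(w,p,x)$, then $w_i\ge Rw_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_q$ be the convex hull of all permutations of $(1,\dots,q)$.
We use the following fact: if $\pi$ maximizes $e\cdot\pi$ over $\Pi_q$ and $e_k>e_{k'}$, then $\pi_k\ge\pi_{k'}+1$.
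It holds at every maximizing vertex, since otherwise exchanging the two coordinates would increase the objective.
It therefore holds on the whole maximizing face.
We let $\theta$ range over $\Pi_g$ and put $w_i=R^{-\theta_i}\in(0,1)$.
We let $p$ range over $2\Pi_{|M^+|}$.

\smallskip\noindent\emph{Perturbation.}
We claim that there are arbitrarily small numbers $\eta_{jk}\in(0,1)$ with the following property.
\begin{itemize}
\item[$(*)$] For all $\theta$ and $p$ and every nonempty $S\subseteq M^+$, fewer than $|S|+g-1$ students $j$ have two schools in $S$ that both maximize $a_{jk}+\eta_{jk}-p_k$ over $\Gamma(j)$.
\end{itemize}
Fix $S$, a set $J$ of $|S|+g-1$ students, and distinct schools $k_j,k'_j\in S\cap\Gamma(j)$ for each $j\in J$.
If every $j\in J$ is indifferent between these two schools, then
\[\eta_{jk_j}-\eta_{jk'_j}=a_{jk'_j}-a_{jk_j}+p_{k_j}-p_{k'_j}\qquad(\forall j\in J).\]
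The right-hand sides form a vector in $\mathbb R^J$ that depends smoothly on $|J|-1$ parameters: $g-1$ for $\theta$, whose coordinate sum is fixed, and $|S|-1$ for the price differences within $S$.
These vectors thus form a set of measure zero.
The left-hand sides form a surjective linear function of $\eta$.
So only a null set of vectors $\eta$ is excluded.
There are finitely many choices of $S$, $J$, and the pairs, which proves the claim.
Fix such an $\eta$.

\smallskip\noindent\emph{Fixed point.}
Let $C_k$ be the set of $x\in X$ such that $x(k)\ge c_k+\sigma$ or at least $c_k$ students are wholly assigned to $k$.
This set is closed, and it is nonempty by \eqref{eq:hall2}.
Define the continuous function
\[e_k(x)=\max\{x(k)-c_k-\sigma,\,0\}-\operatorname{dist}(x,C_k).\]
Then $e_k(x)>0$ if and only if $x(k)>c_k+\sigma$, and $e_k(x)<0$ if and only if $x\notin C_k$.
Hence (E2) says exactly that $e(x)=0$.

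Map each $(\theta,p,x)\in\Pi_g\times2\Pi_{|M^+|}\times X$ to the set of all $(\theta',p',x')$ in the same polytope such that $\theta'$, $p'$, and $x'$ respectively maximize
\[\sum_i\theta'_i\,\lambda_i(w,p,x),\qquad \sum_kp'_k\,e_k(x),\qquad \sum_{j,k}(a_{jk}+\eta_{jk}-p_k)\,x'_{jk}.\]
This correspondence has a closed graph and nonempty convex values on a nonempty compact convex set.
By Kakutani's theorem \cite{Kakutani}, it has a fixed point $(\theta,p,x)$.
There, (E1) holds with $a+\eta$ in place of $a$.
The fact about $\Pi_q$ gives (E3).
It also shows that $e_k(x)>e_{k'}(x)$ implies $p_k\ge p_{k'}+2$.
As all perturbed values lie in $[0,2)$, we obtain
\begin{align}\label{eq:avoid}
e_k(x)>e_{k'}(x)\ \text{ and }\ k'\in\Gamma(j)\quad\Longrightarrow\quad x_{jk}=0.
\end{align}

\smallskip\noindent\emph{The market clears.}
Suppose that $S=\{k\mid e_k(x)>0\}$ is nonempty.
Its total load exceeds $c(S)+|S|/2$.
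If $S=M^+$, this contradicts \eqref{eq:total}, because $|M^+|\ge2(g-1)$.
Otherwise, by \eqref{eq:avoid}, only students with $\Gamma(j)\subseteq S$ contribute to this load, which contradicts \eqref{eq:hall1}.

Suppose that $S=\{k\mid e_k(x)<0\}$ is nonempty.
By \eqref{eq:avoid}, every student with access to $S$ is allocated entirely within $S$.
By \eqref{eq:hall2}, there are at least $c(S)+g-1$ such students.
Each $k\in S$ has at most $c_k-1$ wholly assigned students, because $x\notin C_k$.
Hence at least $|S|+g-1$ students are split between schools of $S$, which contradicts $(*)$.
Thus $e(x)=0$.

\smallskip\noindent\emph{Limit.}
Let $\eta\to0$ along vectors satisfying $(*)$, and take a convergent subsequence of the fixed points.
Property (E2) passes to the limit because $e$ is continuous.
So do (E1) and (E3), since in each of them the hypothesis is an open condition and the conclusion is a closed one. \qed
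\end{proof}

Let $(w,p,x)$ be as in Lemma~\ref{lem:market}, and put
$Q_i=\sum_{j\in N_i}\max_{k\in\Gamma(j)}(a_{jk}-p_k)$.
Every fractional allocation $z$ of $N_i$ satisfies
\begin{align}\label{eq:dual}
w_i\,u(i,z)\le Q_i+s_i(z).
\end{align}
By (E1), equality holds for $x$ and for every rounding of $x$.
The next lemma shows that a rounding which leaves no school underfilled inherits the properties we want.

\begin{lemma}\label{lem:transfer}
Let $A^+$ be a rounding of $x$ whose loads $c'_k$ satisfy $c'_k\ge c_k$ for all $k\in M^+$.
Let $A$ be its restriction to $N$, and regard $c'$ as capacities on $M$.
\begin{enumerate}
\item[(a)] We have $c'(M)\le c(M)+g-1$, and $A$ is efficient for $c'$.
\item[(b)] If $i$ can gain at the expense of $h$, then $\lambda_h\le\lambda_i$ at $(w,p,x)$.
\item[(c)] Let $t_-,t_+\ge0$. Suppose that, for every group $i$,
\[\lambda_i=\frac{s_i(x)+t_+w_i}{n_i}\qquad\text{and}\qquad -t_-\le u(i,A)-u(i,x)\le t_+.\]
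Then $A$ is $(t_-+t_+)$-JEF for $c'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound on $c'(M)$ follows from \eqref{eq:total}.
Let $y$ be a fractional allocation of $N$ feasible for $c'$.
The dummy students can access every school, so we can extend $y$ to some $y^+\in X$ with load exactly $c'_k$ at every $k\in M^+$.
By (E1), $A^+$ maximizes $\sum_{j,k}(a_{jk}-p_k)x'_{jk}$ over $x'\in X$.
The price terms of $A^+$ and $y^+$ are equal, so
\begin{align}\label{eq:welfare}
\sum_r w_r\,u(r,y)\le\sum_r w_r\,u(r,A).
\end{align}
All weights are positive, and hence $A$ is efficient.

(b) Suppose that $\lambda_h>\lambda_i$, and let $y$ be the witness fixed for $(c',A,i,h)$.
Group $i$ gains at least $\mu$, group $h$ loses at most $n$, and no other group loses.
By (E3), the weighted sum of utilities rises by at least $w_i\mu-w_hn\ge w_h(R\mu-n)>0$.
This contradicts \eqref{eq:welfare}.

(c) Equality in \eqref{eq:dual} gives $s_r(A)-s_r(x)=w_r(u(r,A)-u(r,x))$ for every group $r$.
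Therefore
\[n_r\lambda_r-(t_-+t_+)w_r\le s_r(A)\le n_r\lambda_r.\]
Suppose that $i$ can gain at the expense of $h$, and let $z$ satisfy \eqref{eq:seats}.
Since \eqref{eq:seats} holds with equality, (b) gives
\[s_i(z)=\frac{n_i}{n_h}s_h(A)\le n_i\lambda_h\le n_i\lambda_i\le s_i(A)+(t_-+t_+)w_i.\]
By \eqref{eq:dual}, we conclude that $u(i,z)\le u(i,A)+t_-+t_+$. \qed
\end{proof}

\subsection{Easy case: When a school may receive several seats}\label{sec:easy}

In this section we take $\sigma=|N^+|+1$.
By (E2), every school $k$ then has at least $c_k$ wholly assigned students.
So Lemma~\ref{lem:transfer} applies to \emph{every} rounding of $x$.

We round the dummy students arbitrarily, and each group $i$ as follows.
Put every student at a least valued school in that student's support.
Then move the students one at a time to a most valued school in their support, and stop as soon as the utility is at least $u(i,x)$.
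The result satisfies
\begin{align}\label{eq:up}
0\le u(i,A)-u(i,x)\le1.
\end{align}
Moreover, either no move was made and $u(i,A)=u(i,x)$, or the utility was below $u(i,x)$ just before the last move.

\begin{proof}[of Theorem~\ref{thm:stack}]
Use $\lambda_i=(s_i(x)+w_i)/n_i$ in Lemma~\ref{lem:market}.
By \eqref{eq:up}, Lemma~\ref{lem:transfer} applies with $t_-=0$ and $t_+=1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:oxs}]
We may assume that $g\ge2$, that every $N_i$ is nonempty, and that all weights $v_{jk}$ lie in $[0,1]$.
Regard each good as a school of capacity $1$, and add a school $o$ of capacity $n+1$ and value $0$.
Make all these schools accessible to all students.
Apply Lemma~\ref{lem:market} with $\lambda_i=s_i(x)-n_ip_o$, round as above, and take $c'$ from Lemma~\ref{lem:transfer}.
We supply $c'_k$ units of each good $k$, which adds at most $g-1$ copies.

Subtract $p_o$ from all prices.
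This preserves (E1) and \eqref{eq:dual}, and now $p_o=0$ and $\lambda_i=s_i(x)$.
By (E1), dummy students occupy only the cheapest schools.
One of them occupies $o$, since its load exceeds $n$.
Hence all prices are nonnegative, and the goods occupied by dummy students have price $0$.
Let $Z_i$ consist of the units occupied by $N_i$, and distribute the remaining units arbitrarily.
Writing $p(Z)$ for the total price of a bundle, we have $p(Z_i)=s_i(A)\ge\lambda_i$ by \eqref{eq:up}.

For any bundle $Z$, apply \eqref{eq:dual} to a best matching of $N_i$ with $Z$, sending the unmatched students to $o$.
This gives
\begin{align}\label{eq:bundle}
w_iV_i(Z)\le Q_i+p(Z).
\end{align}
For $Z=Z_i$ the right-hand side is $w_iu(i,A)$, and so $V_i(Z_i)=u(i,A)$.
Every partition of the units yields an allocation that is feasible for $c'$ and has the same utilities.
Thus $(Z_1,\dots,Z_g)$ is Pareto optimal.

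Suppose that $V_i(Z_h)>V_i(Z_i)$.
Matching $N_i$ with $Z_h$, and sending all of $N_h$ and the unmatched students of $N_i$ to $o$, shows that $i$ can gain at the expense of $h$.
Hence $\lambda_h\le\lambda_i\le p(Z_i)$.
By \eqref{eq:bundle} we have $p(Z_h)>p(Z_i)\ge\lambda_h$, so the rounding of group $h$ made at least one move.
Let the last move be from $k$ to $k'$.
Then $p(Z_h)-p_{k'}+p_k<\lambda_h$.
In particular $p_{k'}>0$, so $k'$ is a good in $Z_h$.
Removing one unit of it leaves a bundle of price at most $\lambda_h\le p(Z_i)$.
By \eqref{eq:bundle}, this bundle is worth at most $V_i(Z_i)$ to $i$. \qed
\end{proof}

\subsection{Main case: When each school receives at most one seat}\label{sec:main}

The rounding above may send all split students to the same school.
To prevent this we take $\sigma=1/2$, and use the half seat of slack that (E2) then leaves on both sides.
Call a number a \emph{half-integer} if it lies in $\mathbb Z+1/2$.
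In the following lemma, some students may belong to no group.

\begin{lemma}\label{lem:round}
Every fractional allocation $x$ has a rounding $A$ such that
\begin{enumerate}
\item[(a)] $|A^{-1}(k)|\le\lceil x(k)+1/2\rceil$ for every school $k$;
\item[(b)] $|A^{-1}(k)|\ge x(k)-1/2$ whenever $x(k)$ is a half-integer;
\item[(c)] $|u(i,A)-u(i,x)|\le5$ for every group $i$.
\end{enumerate}
For rational data, it can be computed in polynomial time.
\end{lemma}

\begin{proof}
If $x(k)$ is not a half-integer, add an auxiliary student in no group whose share at $k$ raises the load to the next half-integer.
Put the rest of this student at a new private school, whose load we ignore.
It now suffices to satisfy (c) while changing the load of every given school by exactly $1/2$.

We maintain a fractional allocation $y$, and never change an entry that has become $0$ or $1$.
A pair $(j,k)$ with $0<y_{jk}<1$ is a \emph{fractional edge}.
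The \emph{degree} of a student or school is its number of fractional edges.
We keep the load of every \emph{active} school and the utility of every \emph{active} group unchanged.
An active school has a half-integer load, and therefore has degree at least $1$.
If its degree is $1$, then its fractional edge has value $1/2$, and any further rounding is acceptable for this school.

Now let $k$ be an active school of degree $2$.
Its two fractional edges sum to $1/2$ or to $3/2$.
Define the \emph{risk} of such an edge $(j,k)$ as $y_{jk}$ in the first case and as $1-y_{jk}$ in the second.
The two risks are positive and sum to $1/2$.
A rounding is acceptable for $k$ unless both risks end at $1$.

Chains of such schools could block all progress, so we replace two adjacent constraints by one.
Suppose that a student $b$ of degree $2$ is split between active schools $k$ and $k'$, both of degree $2$.
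Each of the two risks of $b$ is either $y_{bk}$ or $1-y_{bk}$, and both are less than $1/2$.
So they are the same expression, which we call $\beta$.
Let $\alpha$ and $\gamma$ be the risks of the other fractional edges at $k$ and $k'$, respectively.
At this moment,
\[\alpha+\beta+\gamma=1-\beta\in(0,1).\]
To \emph{link} $k$ and $k'$ means to deactivate them and to keep the sum $\alpha+\beta+\gamma$ unchanged instead.
While the link is kept, none of the three risks can reach $1$.
Once $\beta=0$ or $\alpha=\gamma=0$, any further rounding is acceptable for both schools, and we delete the link.
Until then, $k$ and $k'$ together have at least three fractional edges: the two edges of $b$, and the edge of $\alpha$ or of $\gamma$.

\begin{algorithm}[t]
\caption{Rounding with half a seat of slack}\label{alg:round}
\begin{algorithmic}
\Require A fractional allocation $x$ with half-integer loads at the given schools.
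\Ensure A rounding of $x$ that changes these loads by $1/2$ and satisfies (c).
\State \textbf{Step 1.} Set $y\leftarrow x$. Activate all given schools and all groups.
\State \textbf{Step 2.} While some student is split, do the following.
\State \quad (i) Deactivate every school of degree $1$ and every group with at most five split students.
\State \quad (ii) While a student of degree $2$ is split between two active schools of degree $2$, link these schools.
\State \quad (iii) Delete every link with $\beta=0$ or $\alpha=\gamma=0$.
\State \quad (iv) Find a nonzero direction on the fractional edges that preserves the total of each student, the load of each active school, the sum of each link, and the utility of each active group. Move $y$ along it until some fractional edge becomes integral.
\State \textbf{Step 3.} Return $y$.
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg:round}.
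We show that the direction in Step~2(iv) exists.
Let $d_j\ge2$ be the degree of a split student $j$.
The directions that preserve the student totals form a space of dimension $D=\sum_j(d_j-1)$, summed over the split students.
Each active school, link, and active group imposes one linear constraint on this space.
Give $d_j-1$ tokens to each split student $j$, who pays
\begin{itemize}
\item $1/2$ for each fractional edge at an active school of degree $2$, to that school;
\item $1/3$ for each fractional edge at another active school or at a school in a current link, to that school or link;
\item $1/6$ to the group of $j$, if there is one and it is active.
\end{itemize}
After Steps 2(i)--(iii), every constraint receives at least one token.
A student with $d_j\ge3$ pays at most $d_j/2+1/6<d_j-1$.
By Step~2(ii), a student with $d_j=2$ pays at most $1/2+1/3+1/6=1$.
So there are at most $D$ constraints.
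If there are fewer than $D$, the direction exists.

Suppose that there are exactly $D$, so that every split student spends all tokens.
Then there is no link, since its student $b$ would pay at most $1/3+1/3+1/6<1$.
Also, every split student has degree $2$ and pays for both edges.
Hence every fractional edge is at an active school.
The sum of the school constraints then vanishes on all directions that preserve the student totals.
The constraints are thus linearly dependent, and again the direction exists.

Each iteration makes an edge integral, so the algorithm terminates.
An active school or a link always has a fractional edge, so none remains at the end.
By the discussion above, every given school ends with an acceptable load.
The utility of a group is unchanged until it has at most five split students, and each of them changes it by at most $1$ afterwards.
This gives (c).
Finally, each direction can be chosen as an integer vector of polynomial size.
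An iteration multiplies a common denominator of $y$ by the absolute value of one entry of that vector, so the running time is polynomial. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:market} with $\sigma=1/2$ and $\lambda_i=(s_i(x)+5w_i)/n_i$.
Let $A^+$ be the rounding of $x$ given by Lemma~\ref{lem:round}, with loads $c'_k$.
Since $x(k)\le c_k+1/2$, we have $c'_k\le c_k+1$.
If $x(k)=c_k+1/2$, then $c'_k\ge c_k$ by Lemma~\ref{lem:round}(b).
Otherwise, (E2) provides $c_k$ students wholly assigned to $k$, and again $c'_k\ge c_k$.
Lemma~\ref{lem:transfer} with $t_-=t_+=5$ now gives all the claims. \qed
\end{proof}

\subsection{The algorithm and the lower bounds}\label{sec:rest}

\begin{proof}[of Theorem~\ref{thm:poly}]
We work in the original instance, and put $\lambda_i(x)=(u(i,x)+5)/n_i$.
Among the fractional allocations with $x(k)\le c_k+1/2$ for all $k$, let $x$ lexicographically maximize the vector of levels sorted in nondecreasing order.
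Such a point of a polytope can be found by polynomially many linear programs \cite{NO}.
Let $A$ be the rounding given by Lemma~\ref{lem:round}, and put $c'_k=\max\{c_k,|A^{-1}(k)|\}\le c_k+1$.

Let $y$ be any fractional allocation feasible for $c'$.
We claim that $x^\varepsilon=x+\varepsilon(y-A)$ is a fractional allocation with loads at most $c_k+1/2$, for all small $\varepsilon>0$.
Indeed, $y-A$ is negative only on entries where $x$ is positive.
Also, if $x(k)=c_k+1/2$, then Lemma~\ref{lem:round}(b) gives $|A^{-1}(k)|=c'_k\ge y(k)$, so the load of $k$ does not rise.

The utility of each group $r$ changes by $\varepsilon(u(r,y)-u(r,A))$ from $x$ to $x^\varepsilon$.
By the choice of $x$, it follows that $y$ cannot Pareto dominate $A$.
Next, suppose that $y$ satisfies \eqref{eq:gain} and $\lambda_h(x)>\lambda_i(x)$.
For small $\varepsilon$, the level of $i$ rises, the level of $h$ stays above $\lambda_i(x)$, and no other level falls.
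This also contradicts the choice of $x$.
Therefore, if $i$ can gain at the expense of $h$, then
\[\frac{u(h,A)}{n_h}\le\lambda_h(x)\le\lambda_i(x)\le\frac{u(i,A)+10}{n_i}.\]
For common values, every $z$ satisfying \eqref{eq:seats} has $u(i,z)=(n_i/n_h)u(h,A)$.
So \eqref{eq:avg} implies that $A$ is $10$-JEF. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:limits}]
(a) We use an alternating cycle, the standard obstruction to rounding matchings.
Take an integer $L>t+1$, and index $2L$ schools of capacity $1$ and $2L$ students by the integers modulo $2L$.
Even schools have value $1$ and odd schools have value $0$.
Student $j$ can access schools $j$ and $j+1$, and the parity of $j$ determines the group.
There are exactly two feasible allocations.
In each, one group has all the even schools, and the other allocation swaps the seats of the two groups.
So both have justified envy $L$.
Take $\lfloor g/2\rfloor$ disjoint copies, and if $g$ is odd add a group of size $L$ with a private school.
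With fewer than $\lfloor g/2\rfloor$ extra seats, some copy is unchanged.

(b) This is the phenomenon behind the impossibility result of \cite{PRT}.
Take three groups of size $q=n/3$, a school of value $1$ and capacity $2q$, and a school of value $0$ and capacity $q$.
Group $3$ can access only the first school, and the other groups can access both.
One of groups $1$ and $2$ has utility at most $(q+s)/2$, while the seats of group $3$ are worth $q$ to it.

(c) Take four groups of one student each, and two schools of capacity $2$ with values $1$ and $0$, accessible to everyone.
With at most three seats in each school, both schools are used.
A student in the second school then has justified envy $1$. \qed
\end{proof}

\section{Conclusion and Future Work}

For any number of disjoint groups with individual values in $[0,1]$, one extra seat in each of at most $g-1$ schools makes exact efficiency compatible with justified envy at most $10$.
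Thus the impossibility for three groups does not survive once we allow a constant slack and set aside complaints that cannot be met without harming a third group.

Several questions remain.
\begin{itemize}
\item The best slack in Theorem~\ref{thm:main} lies between $1$ and $10$, and the best number of seats lies between $\lfloor g/2\rfloor$ and $g-1$.
We do not know whether slack $1$ is possible with one seat per school.
\item Lemma~\ref{lem:market} relies on a fixed-point theorem.
We have no polynomial-time algorithm for the total bound $g-1$, nor for $t$-JEF with individual values.
\item As in \cite{PRT,SY}, geography enters only through the accessible sets.
Requiring contiguous attendance zones, or allowing overlapping groups, would need further ideas.
\end{itemize}

\end{document}
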